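\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\limprob}{\stackrel{\bP}{\longrightarrow}}
\newcommand{\fin}{\hfill$\diamond$}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\Large An elementary proof of the convergence of Kaplan--Meier weighted
moments in the Weibull domain of attraction}
\vspace{0.5cm}

Claude. Autonomous unpublished manuscript
\vspace{0.7cm}

{\it Abstract}
\vspace{0.2cm}

\parbox{12.5cm}{Worms and Worms found the limit in probability of two weighted
versions of the moments of log-excesses, for randomly censored data with a
negative extreme value index. We give a short proof of their theorem. Both
moments are enclosed between two Riemann sums with a fixed number of terms, and
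the weights in these sums are controlled by one computation with an exponential
variable. No limit theorem or inequality from survival analysis is quoted, and
weak and strong censoring are treated together. The proof applies to every
intermediate sequence and every positive exponent, so the growth condition in
the original statement can be dropped.}
\end{center}

\section{Introduction}

A natural way to adapt an estimator of the extreme value index to censored data
is to give Kaplan--Meier weights to the largest observations. This was done for
the Hill estimator in \cite{WW14}, and for the moments of the log-excesses, when
the index is negative, in \cite{WW15}. The consistency of all the new estimators
in the latter paper rests on its Theorem 1. The purpose of this note is to prove
that theorem by elementary means.

We first fix the notation. The non-negative variables
$X_1,\dots,X_n,C_1,\dots,C_n$ are independent. The $X_l$ have continuous
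distribution function $F$, and the $C_l$ have continuous distribution function
$G$. The data are $Z_l=X_l\wedge C_l$ and $\delta_l=\bI_{X_l\le C_l}$. The $Z_l$
have distribution function $H=1-(1-F)(1-G)$, so their order statistics satisfy
$0<Z_{1,n}<\dots<Z_{n,n}$ almost surely. If $\delta_{l,n}$ is the indicator
attached to $Z_{l,n}$, the Kaplan--Meier estimators are given, for $t<Z_{n,n}$,
by
\[
1-\hat F_n(t)=\prod_{Z_{l,n}\le t}\Big(1-\frac{\delta_{l,n}}{n-l+1}\Big),
\qquad
1-\hat G_n(t)=\prod_{Z_{l,n}\le t}\Big(1-\frac{1-\delta_{l,n}}{n-l+1}\Big).
\]
Given an exponent $\alpha>0$ and an integer $1\le k<n$, put
\[
T_i:=Z_{n-i,n},\qquad L_i:=\big(\log (T_i/T_k)\big)^{\alpha}
\qquad (0\le i\le k),
\]
so that $L_0\ge L_1\ge\dots\ge L_k=0$. The two weighted moments of \cite{WW15}
are
\begin{align}
M^{(\alpha)}_{n,k}&:=\frac{1}{n(1-\hat F_n(Z_{n-k,n}))}\sum_{i=1}^{k}
\frac{\delta_{n-i+1,n}\,L_{i-1}}{1-\hat G_n(Z^-_{n-i+1,n})},\label{defM}\\
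\widetilde M^{(\alpha)}_{n,k}&:=\frac{1}{n(1-\hat F_n(Z_{n-k,n}))}\sum_{i=1}^{k}
\frac{i\,(L_{i-1}-L_i)}{1-\hat G_n(Z^-_{n-i+1,n})}.\label{defMt}
\end{align}

The original proof replaces $\hat G_n$ by $G$ in every term. It must therefore
control $1/(1-\hat G_n)$ up to the sample maximum, which it does with theorems
of \cite{Cs96} and \cite{Zh91} and a weighted bound from \cite{WW14}. This step
treats weak and strong censoring separately, and requires a growth condition on
$k$. The main term is then studied by means of Potter-type bounds, an
exponential representation of the spacings and a law of large numbers for
triangular arrays.

General tools have been developed since. \cite{BR23} decompose Kaplan--Meier
integrals of the tail by $U$-statistic methods, and obtain the consistency and
asymptotic normality of a moment estimator in all domains of attraction. The
work closest to ours is \cite{BO24}, on heavy tails. Its Theorem 5, the locally
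uniform consistency of the tail Kaplan--Meier estimator, is reached through the
limiting proportion of uncensored data, the tail empirical subdistribution
functions at a random level, the Nelson--Aalen integral and the product
integral. Its Theorem 7 deduces the consistency of the censored Hill estimator
by showing that the far tail is negligible. See also \cite{Bl26} for a
multivariate theory based on empirical processes.

We also set the far tail aside, and with a finite endpoint this takes no work.
Once written in terms of $\hat F_n$, the weights are non-negative increments
which telescope, and the $L_i$ are monotone and bounded. It is then enough to
know $\hat F_n$ at finitely many intermediate order statistics. We obtain this
information directly, from the lack of memory of the exponential distribution.

Section \ref{results} states the result, and Section \ref{concl} comments on the
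method. The theorem is proved in Section \ref{proof} from one identity and two
lemmas, which are established in the Appendix. The estimators are unchanged, so
we refer to \cite{WW15} for their finite sample behavior.

\section{Results}\label{results}

\subsection{Assumptions}

We keep the model of \cite{WW15}:
\begin{itemize}
\item[(A)] $F$ and $G$ belong to the maximum domains of attraction with indices
$\gamma_X<0$ and $\gamma_C<0$ respectively, and have the same right endpoint
$x^*$.
\end{itemize}
The sequence $k=k_n$ is only required to be intermediate:
\begin{equation}\label{kn}
k_n\to\infty\quad\mbox{and}\quad k_n/n\to0 .
\end{equation}
Let $\gamma:=\gamma_X\gamma_C/(\gamma_X+\gamma_C)<0$ and
$U(t):=H^{\leftarrow}(1-1/t)$. We write $f\in RV_\rho$ when
$f(tx)/f(t)\to x^\rho$ as $t\to\infty$, for all $x>0$. By the classical
description of the Weibull domain (\cite{dHF06}, Theorem 1.2.1, Corollary 1.2.10
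and relation (3.5.4)), assumption (A) implies that $0<x^*<\infty$, that
\begin{equation}\label{RV}
t\mapsto 1-F(x^*-1/t)\ \mbox{ is in } RV_{1/\gamma_X},
\qquad x^*-U\ \mbox{ is in } RV_\gamma,
\end{equation}
and that some positive function $a$ satisfies
\begin{equation}\label{defa}
\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)}{a(t)/U(t)}=\frac{x^\gamma-1}{\gamma}
\qquad(x>0).
\end{equation}
We fix any such function and set $a_{n,k}:=a(n/k_n)/U(n/k_n)$.

\subsection{Asymptotic results}

\begin{theo}\label{main}
Assume (A) and (\ref{kn}), and let $\alpha>0$. Then, as $n\to\infty$,
\[
\frac{M^{(\alpha)}_{n,k_n}}{a_{n,k}^{\alpha}}\limprob l_\alpha
\quad\mbox{and}\quad
\frac{\widetilde M^{(\alpha)}_{n,k_n}}{a_{n,k}^{\alpha}}\limprob l_\alpha,
\]
where
$l_\alpha:=|\gamma_X|^{-1}|\gamma|^{-\alpha}\,Beta(|\gamma_X|^{-1},\alpha+1)$.
\end{theo}

\begin{rmk}
Theorem 1 of \cite{WW15} is this statement for $\alpha\ge1$, under an additional
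condition (K). That condition asks that $k_n^{-1}\log(n/k_n)=O(n^{-\delta})$ for
a suitable $\delta$, which has to be larger when the censoring is strong.
\end{rmk}

We have $1-l_1^2/l_2=1/(2(1-\gamma_X))$, and $a_{n,k}\to0$ by (\ref{ab}) below.
The consistency of the Moment estimators follows at once.

\begin{cor}
Under (A) and (\ref{kn}),
\[
M^{(1)}_{n,k_n}+1-\frac12
\bigg(1-\frac{(M^{(1)}_{n,k_n})^2}{M^{(2)}_{n,k_n}}\bigg)^{-1}\limprob\gamma_X,
\]
and the same holds with $\widetilde M$ in place of $M$.
\end{cor}

\begin{rmk}
Corollaries 2 and 3 of \cite{WW15} use only the conclusion of Theorem
\ref{main}. They too are therefore valid without (K).
\end{rmk}

\section{Conclusion}\label{concl}

The Kaplan--Meier weights of the very largest observations are hard to control
one by one, but in the Weibull domain only their sum matters. This sum is a
ratio of two values of $1-\hat F_n$ at intermediate order statistics. The
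convergence of such ratios, and with it the removal of (K), could also be drawn
from \cite{Cs96}, or from \cite{BO24} after the change of variable
$x\mapsto1/(x^*-x)$. The proof below needs neither: it quotes only the textbook
relations (\ref{RV}) and (\ref{defa}), and its only tool for convergence in
probability is Chebyshev's inequality. Since it uses the boundedness of the
log-excesses, it does not cover heavy tails as it stands. Nor does it address
asymptotic normality.

\section{Proof of Theorem \ref{main}}\label{proof}

We write $k$ for $k_n$, $\bar F$ for $1-F$, and $d_j$ for $\delta_{n-j+1,n}$,
the indicator attached to $T_{j-1}$. Define
\[
w_i:=\prod_{j=i+1}^{k}\Big(1-\frac{d_j}{j}\Big)\qquad(0\le i\le k),
\]
so that $0\le w_0\le w_1\le\dots\le w_k=1$. The three statements below are
proved in the Appendix.

The first is algebraic, and known. The weights are those of formulas
(3.4)--(3.5) in \cite{BR23} (see also \cite{BWW19}), and the second identity is
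a form of Proposition 1$(i)$ in \cite{WW15}.

\begin{prop}\label{alg}
Almost surely,
\[
M^{(\alpha)}_{n,k}=\sum_{i=1}^k(w_i-w_{i-1})L_{i-1}
\qquad\mbox{and}\qquad
\widetilde M^{(\alpha)}_{n,k}=M^{(\alpha)}_{n,k}+w_0L_0 .
\]
\end{prop}

The second is a finite sample bound which does not depend on $F$ or $G$.

\begin{lem}\label{weights}
For $1\le i\le k<n$,
\[
\bE\bigg[\Big(\log w_i-\log\frac{\bar F(T_i)}{\bar F(T_k)}\Big)^2\bigg]
\le\frac9i .
\]
\end{lem}

The third is a routine fact on intermediate order statistics, in which the
censoring indicators play no part.

\begin{lem}\label{quant}
Assume (A) and (\ref{kn}). Fix $v\in(0,1]$ and let
$i(v):=\lceil k\,v^{\gamma_X/\gamma}\rceil$. Then
\[
\frac{\log(x^*/T_{i(v)})}{a_{n,k}}\limprob\frac{v^{|\gamma_X|}}{|\gamma|}
\qquad\mbox{and}\qquad
\frac{\bar F(T_{i(v)})}{\bar F(T_k)}\limprob v .
\]
\end{lem}

We turn to the theorem. Consider the continuous function
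\[
g(v):=|\gamma|^{-\alpha}\big(1-v^{|\gamma_X|}\big)^\alpha\qquad(0\le v\le1).
\]
The substitution $t=v^{|\gamma_X|}$ gives $\int_0^1g(v)\,dv=l_\alpha$. Let
$L^*:=(\log(x^*/T_k))^\alpha$, which is an upper bound for all the $L_i$. Note
that $i(v)\to\infty$, that $i(1)=k$, and that
$\log(T_i/T_k)=\log(x^*/T_k)-\log(x^*/T_i)$. The two lemmas therefore give, for
each fixed $v\in(0,1]$,
\begin{equation}\label{points}
w_{i(v)}\limprob v,\qquad
\frac{L_{i(v)}}{a_{n,k}^\alpha}\limprob g(v),\qquad
\frac{L^*}{a_{n,k}^\alpha}\limprob g(0).
\end{equation}

Fix an integer $m\ge2$, and cut the sum in Proposition \ref{alg} at the indices
$i_r:=i(r/m)$, $1\le r\le m$. In the block $i_r<i\le i_{r+1}$, the weights add
up to $w_{i_{r+1}}-w_{i_r}$, and $L_{i_{r+1}}\le L_{i-1}\le L_{i_r}$. The terms
with $i\le i_1$, together with $w_0L_0$, have total weight $w_{i_1}$. Hence
\[
\sum_{r=1}^{m-1}(w_{i_{r+1}}-w_{i_r})L_{i_{r+1}}
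\ \le\ M^{(\alpha)}_{n,k}\ \le\ \widetilde M^{(\alpha)}_{n,k}\ \le\
w_{i_1}L^*+\sum_{r=1}^{m-1}(w_{i_{r+1}}-w_{i_r})L_{i_r}.
\]
By (\ref{points}), the two outer members, divided by $a_{n,k}^\alpha$, converge
in probability to
\[
\frac1m\sum_{r=2}^{m}g(r/m)\qquad\mbox{and}\qquad
\frac1m\sum_{r=0}^{m-1}g(r/m)
\]
respectively. Given $\epsilon>0$, choose $m$ such that both of these Riemann
sums are within $\epsilon/2$ of $l_\alpha$. Then, with probability tending to
$1$, both $M^{(\alpha)}_{n,k}/a_{n,k}^\alpha$ and
$\widetilde M^{(\alpha)}_{n,k}/a_{n,k}^\alpha$ are within $\epsilon$ of
$l_\alpha$.\fin

\section{Appendix}

\subsection{Regular variation at random arguments}

Let $f\in RV_\rho$ be monotone. If the random variables $t_n$, $t_n'$ satisfy
$t_n\limprob\infty$ and $t_n'/t_n\limprob c\in(0,\infty)$, then
\begin{equation}\label{random}
f(t_n')/f(t_n)\limprob c^\rho .
\end{equation}
Indeed, let $0<\epsilon<c$. With probability tending to $1$, this ratio lies
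between the two ratios $f((c\pm\epsilon)t_n)/f(t_n)$, and these converge in
probability to $(c\pm\epsilon)^\rho$.

\subsection{Proof of Lemma \ref{weights}}

Let $\Lambda:=-\log\bar F$ and, for $1\le j\le k$,
\[
s_j:=j\,\big(\Lambda(T_{j-1})-\Lambda(T_j)\big).
\]
We show that the variables $d_j-s_j$ are orthogonal, with second moments at
most $3$. (The idea is that of the counting process martingale of \cite{Aa78}
and \cite{Gi80}, read only at the observation times, where it can be checked by
hand. Without censoring, the $s_j$ are R\'enyi's normalized spacings.)

Fix $j$. Let $J$ be the set of indices of the $j$ largest observations, and let
$\mathcal F_j$ be the $\sigma$-field generated by $J$ and the pairs $(X_l,C_l)$,
$l\notin J$. For a given set $I$ of $j$ indices, the event $\{J=I\}$ says that
each of the variables $X_l$, $C_l$ ($l\in I$) exceeds $\max_{l\notin I}Z_l$, a
level which depends only on the other pairs. So, given $\mathcal F_j$, the $2j$
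variables $X_l$, $C_l$ ($l\in J$) are independent, and each has its original law
conditioned on exceeding $T_j$.

Since $F$ is continuous, $\Lambda(X_1)$ is standard exponential. By lack of
memory, given $\mathcal F_j$, the variable
\[
X':=j\min_{l\in J}\big(\Lambda(X_l)-\Lambda(T_j)\big)
\]
is standard exponential, and it is independent of
\[
C':=j\min_{l\in J}\big(\Lambda(C_l)-\Lambda(T_j)\big)\ \ge0 .
\]
Now $T_{j-1}=\min_{l\in J}(X_l\wedge C_l)$, the function $\Lambda$ is
non-decreasing, and $\bP(X'=C')=0$. Thus $s_j=X'\wedge C'$ and
$d_j=\bI_{X'<C'}$ almost surely, and
\[
\bE[s_j\mid\mathcal F_j,C']=\int_0^{C'}e^{-x}\,dx=\bE[d_j\mid\mathcal F_j,C'].
\]
It follows that $\bE[d_j-s_j\mid\mathcal F_j]=0$. Moreover
$\bE[(d_j-s_j)^2]\le1+\bE[X'^{\,2}]=3$. For $j'>j$, the variable $d_{j'}-s_{j'}$
is $\mathcal F_j$-measurable, and so it is orthogonal to $d_j-s_j$.

The sum $\sum_{j=i+1}^k s_j/j$ telescopes to $-\log(\bar F(T_i)/\bar F(T_k))$.
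Therefore
\[
\bE\bigg[\Big(\sum_{j=i+1}^k\frac{d_j}{j}
+\log\frac{\bar F(T_i)}{\bar F(T_k)}\Big)^2\bigg]
=\sum_{j=i+1}^k\frac{\bE[(d_j-s_j)^2]}{j^2}\le\frac3i .
\]
Finally, $1/j\le-\log(1-1/j)\le1/(j-1)$ for $j\ge2$, so that
\[
0\le-\log w_i-\sum_{j=i+1}^k\frac{d_j}{j}
\le\sum_{j=i+1}^k\Big(\frac1{j-1}-\frac1j\Big)\le\frac1i .
\]
The $L^2$ norm of $\log w_i-\log(\bar F(T_i)/\bar F(T_k))$ is thus at most
$\sqrt{3/i}+1/i\le3/\sqrt i$.\fin

\subsection{Proof of Lemma \ref{quant}}

The monotone function $b(t):=\log(x^*/U(t))$ is equivalent to $(x^*-U(t))/x^*$.
It therefore tends to $0$ and, by (\ref{RV}), belongs to $RV_\gamma$. For $x=2$,
the numerator in (\ref{defa}) is $b(t)-b(2t)\sim(1-2^\gamma)\,b(t)$, whence
\begin{equation}\label{ab}
a_{n,k}\sim|\gamma|\,b(n/k).
\end{equation}

Let $i=i(v)$ and $V:=1-H(T_i)$. Since $H$ is continuous, $T_i=U(1/V)$ almost
surely, and $V$ is the $(i+1)$-th smallest of $n$ independent standard uniform
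variables. Its mean is $(i+1)/(n+1)$ and its variance is at most
$(i+1)/(n+1)^2$, so Chebyshev's inequality gives
$nV/k\limprob v^{\gamma_X/\gamma}$. By (\ref{random}),
\[
\frac{\log(x^*/T_i)}{b(n/k)}=\frac{b(1/V)}{b(n/k)}
\limprob\big(v^{-\gamma_X/\gamma}\big)^\gamma=v^{|\gamma_X|}.
\]
Together with (\ref{ab}), this is the first assertion.

Applied to $v$ and to $1$, it shows that $T_i$ and $T_k$ tend to $x^*$ in
probability, and that $(x^*-T_k)/(x^*-T_i)\limprob v^{\gamma_X}$. The second
assertion is then (\ref{random}) for the function $t\mapsto\bar F(x^*-1/t)$ of
$RV_{1/\gamma_X}$, with $t_n=1/(x^*-T_k)$ and $t_n'=1/(x^*-T_i)$.\fin

\subsection{Proof of Proposition \ref{alg}}

Let $1\le i\le k$. From the definition of the Kaplan--Meier estimators we have
$\hat G_n(Z^-_{n-i+1,n})=\hat G_n(T_i)$, as well as
\[
\frac{1-\hat F_n(T_i)}{1-\hat F_n(T_k)}=w_i,\qquad
(1-\hat F_n(T_i))(1-\hat G_n(T_i))=\prod_{l=1}^{n-i}\frac{n-l}{n-l+1}=\frac in .
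\]
So (\ref{defM}) and (\ref{defMt}) become
\[
M^{(\alpha)}_{n,k}=\sum_{i=1}^k\frac{d_iw_i}{i}\,L_{i-1},\qquad
\widetilde M^{(\alpha)}_{n,k}=\sum_{i=1}^kw_i\,(L_{i-1}-L_i).
\]
The first identity holds because $d_iw_i/i=w_i-w_{i-1}$. The second follows by
summation by parts, since $L_k=0$.\fin

\end{document}
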